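# How Much Does Heterogeneity Help? Optimal Separation for One-Shot Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis, Li and Smith (2021) proposed that federated clustering becomes easier when each device sees only $k'$ of the $k$ clusters. We determine how much easier. Let the clusters be arbitrary distributions on $\mathbb R^d$ with covariance at most $\sigma^2I$, and let each device of a large network hold $s$ unlabeled points from each of $k'$ clusters. We show that the center separation needed for accurate clustering is, up to constants,

$$\sigma\sqrt{k'}\,(k/k')^{1/(2s)}\ \text{ for clusters that share a device,}\qquad \sigma\,(k/k')^{1/(2s)}\ \text{ for clusters that never do.}$$

The first bound is tight for all $k'\ge2$ and all $s$, and the second for $s\le\log_2(k/k')$. IID data needs $\sigma\sqrt k$. Both bounds are attained by a one-shot protocol that runs in polynomial time for each fixed $s$ and makes no assumption on which clusters occur together. The lower bounds allow unlimited communication and computation. We also find the corresponding information-theoretic thresholds for Gaussian mixtures.

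## 1 Introduction

The devices of a federated network generate their own data, so their local distributions differ. In supervised learning this is usually an obstacle. Dennis, Li and Smith (2021) argued that it is an asset for clustering. Their method, $k$-FED, clusters each device's data locally and merges the local centers in one round. Its separation requirement improves as the number $k'$ of clusters per device falls. It improves further for *inactive* pairs of clusters, which never meet on a device, as opposed to *active* pairs, which do.

That work leaves the size of the benefit open. It compares two sufficient conditions, so it does not show that heterogeneous data can be clustered at a separation where IID data cannot.

It also needs every device to solve its own clustering problem. This is unrealistic when there are many devices with a few high-dimensional points each. Even for Gaussian clusters, squared distances between points fluctuate by about $\sigma^2\sqrt d$, which swamps any dimension-free separation.

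We study this regime of many small devices. The answer is the centralized threshold $\sigma\sqrt k$, with $k$ replaced by an effective number of clusters. For active pairs this number is $k'(k/k')^{1/s}$. Up to a constant, it is the $m$-th root of the number of ways to label a device's $m=k's$ points. For inactive pairs it is smaller by a factor of $k'$.

**Contributions.** We give a one-shot protocol, RankFed, that attains both thresholds (Theorem 1), and we prove matching lower bounds (Theorem 2). Two points per local cluster already beat the IID threshold whenever $k'=o(k)$. With $\log_2k$ points per local cluster, the separations become $O(\sigma\sqrt{k'})$ and $O(\sigma)$, with no dependence on $k$, $d$ or the size of the network. The proof uses a list-decoding algorithm for small batches that needs only second moments (Theorem 3). Our analysis also gives the thresholds for sub-Gaussian clusters (Theorem 4).

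## 2 Background and Related Work

**Centralized Clustering.** Kumar and Kannan (2010) and Awasthi and Sheffet (2012) analyze Lloyd-type methods under deterministic spectral conditions. For uniform mixtures with bounded covariance, separation $\Theta(\sigma\sqrt k)$ is necessary, and it is sufficient in polynomial time (Diakonikolas et al., 2022; 2023). For spherical Gaussians the threshold is $\Theta(\sigma\sqrt{\log k})$ (Regev and Vijayaraghavan, 2017), which Li and Liu (2022) nearly attain in polynomial time.

**Learning from Batches.** Rabani et al. (2014) and Vandermeulen and Scott (2015) study mixtures observed in groups that each come from one component. For mixed and list-decodable regression, Kong et al. (2020) and Diakonikolas et al. (2025) trade batch size against running time, assuming certifiably bounded higher moments. These settings correspond to $k'=1$.

Lee et al. (2013) exploit several large samples with different mixing weights. Nguyen and Ho (2026) give estimation rates for Gaussian admixtures, with constants depending on the number of components. Neither work determines a separation threshold in terms of $k$, $k'$ and $s$.

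**Federated Clustering.** The closest work is Dennis et al. (2021), from which we take the parameter $k'$ and the notion of active and inactive pairs. Their requirements carry a factor $\sqrt{m_0}$, where every local piece of a cluster must contain a $1/m_0$ fraction of that cluster. For balanced isotropic clusters on $Z$ devices, their active requirement is therefore at least of order $\sigma k'^{3/2}\sqrt Z$. Their theorem is deterministic and applies to small networks, so ours does not subsume it.

Later work analyzes the aggregation of local solutions (Xu et al., 2024), local Lloyd steps (Vardhan et al., 2025) and federated EM (Ibrahim et al., 2026). We know of no earlier matching bounds for the benefit of heterogeneity.

**Techniques We Borrow.** Our local update has the form of Soft-Bayes (Orseau et al., 2017), with ranks in place of likelihoods. We train it with a mistake bound in the style of Littlestone (1988). Our list decoder uses matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007) inside the refine-and-prune loop of Diakonikolas et al. (2025). It conditions on one tensor factor at a time, as in Brandão and Harrow (2013) and Barak et al. (2014). Our merging step resembles that of Charikar et al. (2001). The active lower bound uses the planting argument of Mossel et al. (2022).

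## 3 RankFed: Preliminaries and Main Results

We first fix the model, and then describe the method and state the results. All proofs are in Appendix A.

### 3.1 The Model

**Notation.** The clusters are unknown distributions $P_1,\dots,P_k$ on $\mathbb R^d$, with means $\mu_r$ and covariances at most $\sigma^2I$. We write $B(x,\rho)$ for the closed Euclidean ball and $(n)_t=n(n-1)\cdots(n-t+1)$. Running times count real arithmetic operations, with exact spectral decompositions and exponentials.

**Definition 1 (Heterogeneous network).** Each device independently draws a hidden label vector $(\ell_1,\dots,\ell_m)$ from a common unknown law, and then independent points $x_i\sim P_{\ell_i}$. The length $m$ may be random. Each device has between $k_{\min}$ and $k'$ distinct labels, and each of these occurs between $s$ and $2s$ times.

Nothing else is assumed about the law of the labels. In particular, cluster sizes are arbitrary, and one may always take $k_{\min}=1$. The protocol knows $k,k',k_{\min},s$ and $\sigma$.

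**Definition 2 (Active and inactive pairs).** Two clusters form an *active* pair if they occur on the same device with positive probability. Otherwise they form an *inactive* pair.

**Definition 3 (One-shot protocol and error).** A number of *pilot* devices each send one message to the server. The server broadcasts one message, after which any device can assign its points to at most $k$ classes. These classes are matched one-to-one with true clusters. The *error* is the probability that a uniformly random point of a fresh device is then misclassified.

If the pilots form at most an $\varepsilon$ fraction of the devices, they change the average error per device by at most $\varepsilon$.

The effective numbers of clusters are

$$\kappa_{\rm act}(t)=k'\,(k/k')^{1/t},\qquad \kappa_{\rm in}(t)=(k/k_{\min})^{1/t}.$$

Both are nonincreasing in $t$, and $\kappa_{\rm in}(t)\le\kappa_{\rm act}(t)\le k$.

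### 3.2 Method and Main Results

**Method Description.** The cluster distributions are unknown, so likelihoods are unavailable and we use ranks. Let $\nu$ be a probability distribution on a finite list $\mathcal L$ of candidate centers. Given a point $y$, sort $\mathcal L$ by increasing distance from $y$, breaking ties in a fixed way. Let $b(a)$ be the total $\nu$-mass of $a$ and the candidates before it. For a parameter $\theta>0$, the *rank update* is the probability distribution

$$\nu^y(a)=F\big(b(a)\big)-F\big(b(a)-\nu(a)\big),\qquad F(b)=\frac{(1+\theta)b}{\theta+b}.$$

> **Algorithm 1: Filter**
>
> **Input:** a prior $\nu$; $m\ge s$ points, one of which is the *target*; parameters $\varepsilon,\delta\in(0,\frac12]$ and $\Lambda>1$.
>
> 1. Set $\beta=s/(2m)$ and $\theta=c_0\varepsilon^2\beta\,\big(\delta^4/(\beta\Lambda)\big)^{1/s}$, where $c_0=1/(18\cdot7^4)$.
> 2. Let $x_m$ be the target, and let $x_1,\dots,x_{m-1}$ be the other points in uniformly random order.
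> 3. Set $\nu_1=\nu$, and $\nu_{i+1}=(1-\beta)\nu_i+\beta\nu_i^{x_i}$ for $i<m$.
> 4. Set $\bar\nu=\big(\nu_m+\beta\sum_{i<m}\nu_i\big)/\big(1+\beta(m-1)\big)$.
> 5. **Return** the *update* $\nu^+=\nu_m^{x_m}$, the *soft label* $\hat\nu=\bar\nu^{x_m}$, and a *label* drawn from $\hat\nu$.

> **Algorithm 2: Train**
>
> **Input:** a list $\mathcal L$, a number of rounds $n$, and Filter parameters with $\Lambda\ge2e$.
>
> 1. Let $\nu$ be uniform on $\mathcal L$.
> 2. In each round, run Filter with prior $\nu$ on a fresh batch of points, with a uniformly random target. Record the label and set $\nu\leftarrow(1-e/\Lambda)\nu+(e/\Lambda)\nu^+$.

The following heuristic explains the threshold. At separation $\Delta$, only about $\sigma^2/\Delta^2$ of the prior mass outranks a point's true center. The rank update therefore multiplies that center's mass by about $\Delta^2/\sigma^2$. Since only one point in $k'$ comes from any given cluster, the filter takes steps of size about $1/k'$, and the net gain per point of the cluster is $\Delta^2/(\sigma^2k')$. Raising the mass from $1/k$ to $1/k'$ with $s$ points requires $\Delta^2\approx\sigma^2k'(k/k')^{1/s}$.

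A *thinned* run of Filter on a device with $m$ points first discards $\lceil\varepsilon m/s\rceil-1$ uniformly random points other than the target. The full protocol is below. Its parameters and sampling rules are given in Appendix A.3.

> **Algorithm 3: RankFed**
>
> The pilots upload their points. Each server step uses devices not used before.
>
> 1. *Coarse list.* List-decode random $t$-tuples of points, one tuple per device, to get $\mathcal L_1$.
> 2. *Fine list.* Train on $\mathcal L_1$. For each $a\in\mathcal L_1$, use soft labels to sample tuples whose clusters are likely to lie near $a$. List-decode these tuples, and let $\mathcal L_2$ be the union of the lists.
> 3. *Centers.* Train on $\mathcal L_2$ with thinned runs. Merge the recorded labels into at most $k$ centers and broadcast them.
> 4. *Assignment.* A device labels each of its points by a thinned run, with that point as target and the uniform prior on the centers.

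**Theorem 1 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,\frac12]$ and let $1\le t\le s$ be an integer. Suppose that*

$$\|\mu_r-\mu_{r'}\|\ge C\varepsilon^{-5}\sigma\sqrt{\kappa_{\rm act}(t)}\quad\text{for every active pair,}$$

$$\|\mu_r-\mu_{r'}\|\ge C\varepsilon^{-5}\sigma\sqrt{\kappa_{\rm in}(t)}\quad\text{for every inactive pair.}$$

*(a) RankFed achieves error at most $\varepsilon$ with $(dks/\varepsilon)^{O(t)}$ pilot devices and time.*

*(b) If the server's time is unrestricted, a one-shot protocol achieves error at most $\varepsilon$ with $\tilde O(kd/\varepsilon^2)$ pilot devices.*

At $t=s$, neither requirement can be weakened, however strongly the other one holds.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ such that, in each case below, some instance forces error at least $1/5$. This holds for any amount of communication and computation, even if $P_1,\dots,P_k$ and the law of the labels are known.*

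*(a) Let $2\le k'\le k$ and $s\ge1$. Each device has $s$ points from each of $k'$ clusters. There are no inactive pairs, and all means are at least $c\sigma\sqrt{\kappa_{\rm act}(s)}$ apart.*

*(b) Let $k_{\min}$ divide $k$, and let $1\le s\le\log_2(k/k_{\min})$. Each device has $s$ points from each of $k_{\min}$ clusters. Active pairs are arbitrarily far apart, and inactive pairs are at least $c\sigma\sqrt{\kappa_{\rm in}(s)}$ apart.*

*(c) Let $k\ge2$. Devices have any size, the labels are IID uniform on $[k]$, and all means are $\sigma\sqrt{k/8}$ apart.*

Part (c) is the known centralized barrier, included for comparison.

**Corollary 1.** *Fix $\varepsilon<1/5$. If $s\ge2$ and $k'=o(k)$, a separation of $o(\sigma\sqrt k)$ suffices for error $\varepsilon$, which is impossible for IID data. If $s\ge\log_2k$, it suffices that active pairs are $O(\sigma\sqrt{k'})$ apart and inactive pairs are $O(\sigma)$ apart.*

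This follows by taking $t=2$ and $t=\lceil\log_2k\rceil$. Table 1 shows the case $k'=\sqrt k$, the boundary of the regime considered by Dennis et al.

**Table 1.** Optimal separation in units of $\sigma$, up to constants, for $k_{\min}=k'=\sqrt k$. IID data needs $k^{1/2}$.

| Points per local cluster | Active pairs | Inactive pairs |
|---|---|---|
| $1$ | $k^{1/2}$ | $k^{1/4}$ |
| $2$ | $k^{3/8}$ | $k^{1/8}$ |
| $s\le\frac12\log_2k$ | $k^{1/4+1/(4s)}$ | $k^{1/(4s)}$ |
| $\frac12\log_2k$ | $k^{1/4}$ | $1$ |

Steps 1 and 2 of RankFed rest on a batch version of list-decodable mean estimation (Charikar et al., 2017).

**Definition 4.** A distribution $P$ is *$\gamma$-present* in a distribution $\mathcal D$ on $(\mathbb R^d)^t$ if there is a function $h$ with values in $[0,1]$ such that $\int h\,dP^{\otimes t}\ge\frac12$ and $\mathcal D(A)\ge\gamma\int_Ah\,dP^{\otimes t}$ for all measurable $A$.

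**Theorem 3 (List decoding from tuples).** *Given $\gamma,\zeta\in(0,1)$ and samples from $\mathcal D$, an algorithm using $(2d)^{O(t)}(\gamma\zeta)^{-O(1)}$ samples and time outputs a list with the following property. For each $\gamma$-present $P$ with covariance at most $\sigma^2I$, with probability at least $1-\zeta$ the list contains a point within $C_1\sigma\gamma^{-1/(2t)}$ of the mean of $P$. Here $C_1$ is an absolute constant.*

Averaging each tuple and applying a bounded-covariance list decoder gives error only of order $\sigma/\sqrt{\gamma t}$.

**Practical properties of RankFed.**

- *Communication.* A pilot uploads at most $2k'sd$ numbers, which for fixed $s$ is the same order as in $k$-FED. The broadcast consists of at most $k$ centers. Pilots send raw points, and we make no privacy claim.
- *New devices.* A device that was not a pilot uploads nothing. It labels its points from the broadcast in time polynomial in $m$, $k$ and $d$.

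## 4 Application: Mixtures of Gaussians

Filter uses only a one-dimensional tail bound, so it benefits from lighter tails. Call $P$ *$\sigma$-sub-Gaussian* if $\mathbb E\,e^{\langle x-\mu,u\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Theorem 4.** *Let the clusters be $\sigma$-sub-Gaussian and let $\varepsilon\in(0,\frac12]$. A one-shot protocol with $\tilde O(kd/\varepsilon^2)$ pilots and unrestricted server time has error at most $\varepsilon$ if the active and inactive separations are at least, respectively,*

$$C\sigma\sqrt{\ln k'+\tfrac1s\ln\tfrac k{k'}+\ln\tfrac1\varepsilon}\qquad\text{and}\qquad C\sigma\sqrt{\tfrac1s\ln\tfrac k{k_{\min}}+\ln\tfrac1\varepsilon}.$$

*Conversely, Theorem 2(a) and (b) hold for clusters $N(\mu_r,\sigma^2I)$, with $\ln\kappa_{\rm act}(s)$ and $\ln\kappa_{\rm in}(s)$ in place of $\kappa_{\rm act}(s)$ and $\kappa_{\rm in}(s)$.*

Thus the same two effective numbers of clusters replace $k$ in the Gaussian threshold $\sigma\sqrt{\log k}$.

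## 5 Conclusion

In a large network of small devices, heterogeneity lowers the effective number of clusters from $k$ to $k'(k/k')^{1/s}$, and one round of communication obtains this whole benefit up to constants.

Two questions remain. First, our algorithm needs quasi-polynomial time and devices when $t$ is logarithmic, and we do not know whether this is necessary. Second, for $s\gg\log(k/k_{\min})$ we show that inactive separation $O(\sigma)$ suffices, but not how far below $\sigma$ it can go. We have also not optimized the dependence on $\varepsilon$.

## A Proofs

We rescale so that $\sigma=1$. Let $\tau$ be a nonincreasing function such that every cluster satisfies $\Pr[\langle x-\mu,u\rangle\ge\lambda]\le\tau(\lambda)$ for all unit vectors $u$ and all $\lambda>0$. For bounded covariance we take $\tau(\lambda)=\lambda^{-2}$.

### A.1 Analysis of the Filter

Fix a cluster $P$ with mean $\mu$, and a radius $R>0$. Define two linear functionals of $\nu$:

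$$\chi(\nu)=\sum_{a\notin B(\mu,2R)}\nu(a)\,\tau\big(\|a-\mu\|/4\big),\qquad\psi(\nu)=\nu\big(B(\mu,2R)\big)+\chi(\nu).$$

A run of Filter is *informed* if $\psi(\bar\nu)\ge\theta/\varepsilon$. It *boosts* $a$ if $\nu^+(a)\ge\Lambda\nu(a)$. We show that a run is usually informed or else boosts a good candidate, that informed runs label well, and that boosts are rare during training.

**Lemma 1.** *Let $D=\|a'-\mu\|>0$ and $\|a-\mu\|\le D/2$. For $x\sim P$,*

$$\Pr\big[\|x-a'\|\le\|x-a\|\big]\le\tau(D/4).$$

*Proof.* Take $\mu=0$. The event says that $\langle x,a'-a\rangle\ge(D^2-\|a\|^2)/2$. Since $\|a'-a\|\le D+\|a\|$, the component of $x$ along $a'-a$ is then at least $(D-\|a\|)/2\ge D/4$. ∎

**Lemma 2.** *Suppose that $s$ of the input points, including the target, are IID from $P$ and independent of the other points. Let $a\in\mathcal L\cap B(\mu,R)$. With probability at least $1-\delta$, the run is informed or boosts $a$.*

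*Proof.* Let $i_1<\dots<i_s=m$ be the positions of these $s$ points. Let $b_j$ be the value of $b(a)$ in the update of $\nu_{i_j}$ by $x_{i_j}$. Put

$$\psi_j=\psi(\nu_{i_j}),\qquad N_j=\frac{\theta+b_j}{\theta+\psi_j}.$$

Given the order and all earlier points, Lemma 1 gives $\mathbb E\,b_j\le\psi_j$. Hence $\mathbb E\prod_jN_j^{1/2}\le1$ for every order.

By concavity of $F$, the rank update at position $i_j$ multiplies the mass of $a$ by at least $F'(b_j)\ge\theta/(\theta+b_j)^2$. Every other step keeps at least a $1-\beta$ fraction of this mass, and $(1-\beta)^m\ge4^{-\beta m}=2^{-s}$. Therefore

$$\nu^+(a)\ge\nu(a)\,2^{-s}\beta^{s-1}\prod_{j=1}^s\frac{\theta}{(\theta+\psi_j)^2N_j^2}.\tag{1}$$

For $j<s$ put $d_j=i_{j+1}-i_j$ and $g_j=1-(1-\beta)^{d_j}$, and put $g_s=1$. For $i\ge i_j$ we have $\nu_i\ge(1-\beta)^{i-i_j}\nu_{i_j}$ pointwise. Thus

$$\sum_jg_j\psi_j\le\psi(\nu_m)+\beta\sum_{i<m}\psi(\nu_i)\le2s\,\psi(\bar\nu).$$

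If the run is not informed, then $\sum_jg_j(\theta+\psi_j)\le3s\theta/\varepsilon$. The AM–GM inequality gives $\prod_jg_j(\theta+\psi_j)\le(3\theta/\varepsilon)^s$, so (1) implies

$$\nu^+(a)\ge\frac{\nu(a)}\beta\Big(\frac{\varepsilon^2\beta}{18\theta}\Big)^s\prod_j\Big(\frac{g_j}{N_j}\Big)^2.\tag{2}$$

It remains to control the gaps. The vector $(d_1,\dots,d_{s-1})$ is uniform over the positive integer vectors with sum less than $m$. There are $\binom{m-1}{s-1}\ge(2\beta)^{-(s-1)}$ such vectors. We use $g_j\ge1-e^{-\beta d_j}$ and $1\le e^{\beta m-\beta\sum_jd_j}$, together with

$$\sum_{l\ge1}\frac{e^{-\beta l}}{\sqrt{1-e^{-\beta l}}}\le\frac1\beta\int_0^\infty\frac{e^{-x}\,dx}{\sqrt{1-e^{-x}}}=\frac2\beta.$$

These give

$$\mathbb E\prod_jg_j^{-1/2}\le e^{s/2}(2/\beta)^{s-1}(2\beta)^{s-1}\le7^s.$$

The $g_j$ depend only on the order, so $\mathbb E\prod_j(N_j/g_j)^{1/2}\le7^s$. By Markov's inequality, with probability at least $1-\delta$ the product in (2) is at least $\delta^47^{-4s}$. By the choice of $\theta$, the right side of (2) is then at least $\Lambda\nu(a)$. ∎

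**Lemma 3.** *Fix $\bar\nu$ with $\psi(\bar\nu)\ge\theta/\varepsilon$ and $\chi(\bar\nu)\le\varepsilon\theta$, and draw the target from $P$. Then*

$$\mathbb E\ln\frac1{\hat\nu(B(\mu,4R))}\le10\varepsilon.$$

*In particular, the label lies outside $B(\mu,4R)$ with probability at most $10\varepsilon$.*

*Proof.* Let $M=\bar\nu(B(\mu,2R))$, so $M\ge\theta/(2\varepsilon)$. Sort the candidates by distance from the target. Let $a_0$ be the first candidate at which the cumulative mass of $B(\mu,2R)$ reaches $M/2$. Let $b$ be the mass of the candidates outside $B(\mu,4R)$ that precede $a_0$.

The candidates of $B(\mu,2R)$ from $a_0$ onward have mass at least $M/2$. So $bM/2$ is at most the $\bar\nu\otimes\bar\nu$-mass of pairs $(a,a')$ with $a\in B(\mu,2R)$, $a'\notin B(\mu,4R)$ and $a'$ before $a$. By Lemma 1, this mass has expectation at most $M\chi(\bar\nu)$. Hence $\mathbb E\,b\le2\varepsilon\theta$.

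The prefix ending at $a_0$ has mass at least $M/2$ inside $B(\mu,4R)$ and mass $b$ outside it. Since $F'$ is positive and decreasing,

$$\hat\nu(B(\mu,4R))\ge F(b+M/2)-F(b)\ge\frac{\theta}{\theta+b}\cdot\frac{M/2}{\theta+b+M/2}.$$

The logarithm in the statement is therefore at most $b/\theta+2(\theta+b)/M$. Its expectation is at most $2\varepsilon+4\varepsilon(1+2\varepsilon)\le10\varepsilon$. The last claim follows from $1-x\le\ln(1/x)$. ∎

The distribution $\bar\nu$ is computed without the target point, so Lemma 3 may be applied conditionally on $\bar\nu$.

**Lemma 4.** *In Train, each candidate is boosted in at most $\ln|\mathcal L|+6n/\Lambda$ rounds.*

*Proof.* Its mass starts at $1/|\mathcal L|$ and never exceeds $1$. A round that boosts it multiplies the mass by at least $e$. Any other round multiplies the mass by at least $1-e/\Lambda\ge e^{-6/\Lambda}$. ∎

### A.2 Proving Theorem 3 (List Decoding)

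Fix a $\gamma$-present $P$ with mean $\mu$. Each subroutine below runs for $n$ rounds and reads one fresh tuple per round.

We use the following observation. Suppose that, whatever the past, a round would be *good* with probability at least $3/4$ if its tuple were drawn from $P^{\otimes t}$. Under $\mathcal D$, it is then good with conditional probability at least $\gamma(\frac12-\frac14)$. A Chernoff bound gives

$$\Pr[\text{fewer than }\gamma n/8\text{ rounds are good}]\le e^{-\gamma n/32}.\tag{3}$$

**Lemma 5 (Refine).** *Let $2^{23}\gamma^{-1/(2t)}\le\rho\le2\sqrt d$, let $W=16(6d)^t$, and let $n\ge Wt\ln d$. Given $\rho$ and a point $a\in B(\mu,\rho)$, one can compute in time $\mathrm{poly}(n,t,d^t)$ a list of $nt+1$ points that meets $B(\mu,\rho/8)$ with probability at least $1-e^{-\gamma n/32}$.*

*Proof.* Start with the list $\{a\}$ and the operator $H=0$ on $(\mathbb R^d)^{\otimes t}$. In each round, set $S=e^{H/W}/\operatorname{tr}e^{H/W}$ and read a tuple $(y_1,\dots,y_t)$. For $i=1,\dots,t$, do the following.

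1. Define the symmetric $d\times d$ matrix $M_i$ by requiring, for all symmetric $X$,
$$\operatorname{tr}(M_iX)=\operatorname{tr}\big(S\,(A_1\otimes\dots\otimes A_{i-1}\otimes X\otimes I^{\otimes(t-i)})\big).$$
2. Let $\Pi_i$ project onto the eigenvectors of $M_i$ with eigenvalue above $2^{12}/\rho^2$. Add $a+\Pi_i(y_i-a)$ to the list.
3. Put $z_i=(I-\Pi_i)(y_i-a)$ and $A_i=(I+z_iz_i^\top)/(1+z_i^\top M_iz_i)$.

Finally put $G=A_1\otimes\dots\otimes A_t$, and add $G$ to $H$ if $\|G\|\le W$.

*An upper bound on $H$.* By induction, each $M_i$ is positive semidefinite with trace $1$, and $\operatorname{tr}(M_iA_i)=1$. Hence $\operatorname{tr}(SG)=1$ for every tuple.

We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, and the bound $e^Y\preceq I+2Y$ for $0\preceq Y\preceq I$. They show that each round multiplies $\operatorname{tr}e^{H/W}$ by at most $1+2/W$. So at the end,

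$$\|H\|\le Wt\ln d+2n\le3n.\tag{4}$$

*A tuple from $P^{\otimes t}$.* Let $v=\mu-a$, which we may assume is nonzero, and let $u=v/\|v\|$. Call step $i$ *close* if $\|(I-\Pi_i)v\|\le\rho/16$. Both $M_i$ and $\Pi_i$ are determined before $y_i$ is read. We identify three exceptional events, each of probability at most $1/16$.

First, consider the first close step $i$, if there is one. We have $\mathbb E\|\Pi_i(y_i-\mu)\|^2\le\operatorname{rank}\Pi_i\le\rho^2/2^{12}$. So $\|\Pi_i(y_i-\mu)\|\le\rho/16$ except with probability $1/16$, and the point added at this step then lies in $B(\mu,\rho/8)$.

Second, consider a step that is not close. Given the past, $\langle z_i,u\rangle$ has variance at most $1$ and mean $\|(I-\Pi_i)v\|^2/\|v\|\ge\rho/256$. Splitting at $\rho/512$ and using Chebyshev's inequality gives

$$\mathbb E\big(1+\langle z_i,u\rangle^2\big)^{-1}\le2^{19}/\rho^2.$$

We also have

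$$\mathbb E\big(1+z_i^\top M_iz_i\big)\le1+2^{12}\|v\|^2/\rho^2+\operatorname{tr}M_i\le2^{13}.$$

By Cauchy–Schwarz, $\mathbb E(u^\top A_iu)^{-1/2}\le2^{16}/\rho$. Taking conditional expectations in turn,

$$\mathbb E\Big[\mathbf 1\{\text{no step is close}\}\,\langle u^{\otimes t},Gu^{\otimes t}\rangle^{-1/2}\Big]\le(2^{16}/\rho)^t.$$

So, except with probability $1/16$, either some step is close or

$$\langle u^{\otimes t},Gu^{\otimes t}\rangle\ge(\rho/2^{16})^{2t}/256\ge32/\gamma.$$

Third, $\mathbb E\|G\|\le\mathbb E\prod_i(1+\|y_i-a\|^2)\le(1+d+\rho^2)^t\le(6d)^t$. So $\|G\|\le W$ except with probability $1/16$.

*Conclusion.* Call a round good if it lists a point of $B(\mu,\rho/8)$ or increases $\langle u^{\otimes t},Hu^{\otimes t}\rangle$ by at least $32/\gamma$. We have shown that (3) applies. By (4), there cannot be $\gamma n/8$ good rounds of the second kind. ∎

**Lemma 6 (Prune).** *Let $R\ge C_2\gamma^{-1/(2t)}$ for a large enough absolute constant $C_2$. Given a list $\mathcal L$ that meets $B(\mu,R)$, and $n\ge16\gamma^{-1}\ln|\mathcal L|$, one can compute in polynomial time a list of $n$ points that meets $B(\mu,4R)$ with probability at least $1-e^{-\gamma n/32}$.*

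*Proof.* Run Train on the tuples with $m=s=t$, $\varepsilon=1/80$, $\delta=1/8$ and $\Lambda=100/\gamma$. Output the recorded labels. Here $\theta=\Omega(\gamma^{1/t})$, so $\chi(\bar\nu)\le4/R^2\le\varepsilon\theta$ in every run.

Fix $a\in\mathcal L\cap B(\mu,R)$. Call a round good if it boosts $a$ or its label lies in $B(\mu,4R)$. By Lemmas 2 and 3, a tuple from $P^{\otimes t}$ fails to give a good round with probability at most $\delta+10\varepsilon=1/4$. So (3) applies. By Lemma 4, at most $\gamma n/16+0.06\gamma n<\gamma n/8$ rounds boost $a$. ∎

*Proof of Theorem 3.* Start with $\rho=2\sqrt d$ and the list of the first points of $n$ tuples. A draw from $P$ lies in $B(\mu,\rho)$ with probability at least $3/4$. By (3), the list meets this ball except with probability $e^{-\gamma n/32}$.

Let $C_1=\max(2^{23},8C_2)$. While $\rho\ge C_1\gamma^{-1/(2t)}$, apply Lemma 5 to every point of the list, apply Lemma 6 to the union with $R=\rho/8$, and halve $\rho$. Each iteration preserves the property that the list meets $B(\mu,\rho)$, except with probability $2e^{-\gamma n/32}$.

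There are $O(\log2d)$ iterations, and no list has more than $n(nt+1)$ points. Some $n=(2d)^{O(t)}(\gamma\zeta)^{-O(1)}$ therefore meets the requirements of both lemmas and makes the total failure probability at most $\zeta$. ∎

### A.3 Proving Theorem 1 (Main Theorem)

We assume $\varepsilon\le1/10$ and prove that the error is $O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorem.

**Parameters.** Write $\kappa_{\rm act},\kappa_{\rm in}$ for the values at $t$. Every run of Filter on a device uses $\delta=\varepsilon/s$ and $\Lambda=k/\delta$. Thinning leaves at least $s$ points, since it removes none if $m\le2s$ and at most $\varepsilon m$ otherwise.

On a device with $m$ points we have $\beta\ge s/(2m)$, with or without thinning. Also $\delta^{5/s}\ge\varepsilon^5/7$ and $k_{\min}\le m/s\le2k'$. With $c_1=c_0/28$, this gives

$$\theta=c_0\varepsilon^2\beta^{1-1/s}\Big(\frac{\delta^5}k\Big)^{1/s}\ge c_1\varepsilon^7\max\Big\{\frac s{m\kappa_{\rm in}},\frac1{\kappa_{\rm act}}\Big\}.\tag{5}$$

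For a small enough absolute constant $c_2\le c_1/2$, define radii $1\le R_{\rm in}\le R_{\rm act}$ by

$$\tau(R_{\rm in}/2)=c_2\varepsilon^{10}/\kappa_{\rm in},\qquad\tau(R_{\rm act}/2)=c_2\varepsilon^{10}/\kappa_{\rm act}.\tag{6}$$

For large $C$, active pairs are at least $300R_{\rm act}$ apart, and all pairs are at least $300R_{\rm in}$ apart.

Let $m_r$ be the number of points of cluster $r$ on a device, and let $w_r=\mathbb E[m_r/m]$ be the *weight* of the cluster. Clusters with $w_r<\varepsilon/k$ have total weight at most $\varepsilon$. A list *covers $r$ at radius $R$* if it meets $B(\mu_r,R)$. In that case we fix one such candidate $a_r$.

The next lemma is the source of the weaker requirement for inactive pairs.

**Lemma 7.** *Fix a prior and a radius $R\ge R_{\rm in}$. Make a thinned run on a fresh device with a uniformly random target, and let $r$ be the target's cluster. The probability that $r$ is covered at radius $R$, the run does not boost $a_r$, and the label lies outside $B(\mu_r,4R)$ is at most $14\varepsilon$.*

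*Proof.* Let $U$ consist of the target and the discarded points, so $|U|=\lceil\varepsilon m/s\rceil$. Call the target *alone* if no other point of $U$ has label $r$. This fails with probability at most $(|U|-1)\cdot2s/m\le2\varepsilon$.

Given the labels, $U$ and $\bar\nu$, the target is uniform in $U$. The balls $O_r=B(\mu_r,2R_{\rm act})$ of distinct clusters on the device are disjoint, so

$$\mathbb E\big[\bar\nu(O_r)\mathbf 1\{\text{alone}\}\big]\le1/|U|.$$

Hence, except with probability $3\varepsilon$, the target is alone and $\bar\nu(O_r)\le s/(\varepsilon^2m)$. In that case (5) and (6) give

$$\chi(\bar\nu)\le\tau(R_{\rm in}/2)\,\frac s{\varepsilon^2m}+\tau(R_{\rm act}/2)\le\varepsilon\theta.$$

Being alone depends only on the labels and the chosen indices, and it ensures that at least $s$ points of cluster $r$ enter the run. Lemmas 2 and 3 then add failure probabilities $\delta\le\varepsilon$ and $10\varepsilon$. ∎

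We prove part (a) by following the four steps of Algorithm 3.

**Step 1: the coarse list.** Let $\mathcal D_0$ be the law of a uniformly random ordered $t$-tuple of distinct points on a fresh device. If $m_r>0$, then $(m_r)_t\ge(m_r/e)^t$ and $m_r/m\ge1/(2k')$. So the tuple comes entirely from cluster $r$ with probability

$$\mathbb E\frac{(m_r)_t}{(m)_t}\ge w_r\,e^{-t}(2k')^{1-t}.$$

Every cluster with $w_r\ge\varepsilon/k$ is thus $\gamma_1$-present in $\mathcal D_0$, where

$$\gamma_1=(\varepsilon/k)\,e^{-t}(2k')^{1-t},\qquad\gamma_1^{-1/t}\le2e\,\kappa_{\rm act}/\varepsilon.$$

Let $\mathcal L_1$ be the list from Theorem 3 with $\zeta=\varepsilon$. The clusters that it fails to cover at radius $R_{\rm act}$ have expected total weight at most $2\varepsilon$.

**Step 2: the fine list.** Condition on $\mathcal L_1$. In this step, "covered" refers to $\mathcal L_1$, and both "covered" and "informed" use the radius $R_{\rm act}$. By (5) and (6), $\chi(\bar\nu)\le\tau(R_{\rm act}/2)\le\varepsilon\theta$ in every run.

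Run Train on $\mathcal L_1$ without thinning for $n=\lceil k(1+\ln|\mathcal L_1|)/\delta\rceil$ rounds. Let $\nu^*$ be the prior at the start of a uniformly random round. By Lemma 4, at most $7\delta n$ rounds boost any of the candidates $a_r$. Together with Lemma 2, this shows that a run with prior $\nu^*$, on a fresh device with a uniform target, satisfies

$$\Pr[\text{the target's cluster is covered and the run is not informed}]\le8\delta.\tag{7}$$

The probability here includes the choice of $\nu^*$.

For $a\in\mathcal L_1$, define a distribution $\mathcal D_a$ on tuples as follows, with $K=2s/\varepsilon$.

1. On a fresh device, run Filter with prior $\nu^*$ once for each target $i$, obtaining soft labels $\hat\nu_i$. Put $p_i(a)=\hat\nu_i(B(a,5R_{\rm act}))$.
2. If $\sum_ip_i(a)\le K$, draw $t$ indices independently. Each equals $i$ with probability $p_i(a)/K$, and is blank with the remaining probability.
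3. Output the corresponding points. If the sum exceeds $K$ or an index is blank, output the zero tuple.

To analyze $\mathcal D_a$, let $r$ be the cluster of a uniform point of the device. Let $J=(j_1,\dots,j_t)$ be a uniform tuple of distinct indices with label $r$. Each $j_l$ is then marginally a uniform point of the device. For covered $r$, let $\mathcal E(J)$ be the event

$$\sum_ip_i(a_r)\le K\qquad\text{and}\qquad\prod_{l=1}^tp_{j_l}(a_r)\ge e^{-t}.$$

We have $B(\mu_r,4R_{\rm act})\subseteq B(a_r,5R_{\rm act})\subseteq B(\mu_r,6R_{\rm act})$. The outer balls are disjoint for distinct clusters on the device, and $m_r/m\le2s/m$. Hence

$$\mathbb E\Big[\mathbf 1\{r\text{ covered}\}\sum_ip_i(a_r)\Big]\le2s,$$

and the first condition fails with probability at most $\varepsilon$.

For the second condition, (7) shows that the probability that $r$ is covered and one of the $t$ runs is not informed is at most $8\delta t\le8\varepsilon$. By Lemma 3, the sum of $\ln(1/p_{j_l}(a_r))$ over the informed runs has expectation at most $10\varepsilon t$. It therefore exceeds $t$ with probability at most $10\varepsilon$. Altogether,

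$$\Pr[r\text{ is covered and }\mathcal E(J)\text{ fails}]\le19\varepsilon.$$

Now condition also on $\nu^*$. Call $r$ *visible* if it is covered, $w_r\ge\varepsilon/k$, and $\Pr[\mathcal E(J)\mid r]\ge\frac12$. By Markov's inequality and Step 1, the clusters that are not visible have expected total weight $O(\varepsilon)$.

Fix a visible $r$. Given $r$, the tuple $x_J$ has law $P_r^{\otimes t}$. Put $h(y)=\Pr[\mathcal E(J)\mid r,\,x_J=y]$, so that $\int h\,dP_r^{\otimes t}\ge\frac12$. For a measurable set $A$, let $N(A)$ be the expected number of tuples $J$ of distinct indices with label $r$ such that $\mathcal E(J)$ holds and $x_J\in A$.

The sampler for $\mathcal D_{a_r}$ picks each such tuple with probability at least $(eK)^{-t}$. The experiment above picks it with probability $(m_r/m)/(m_r)_t\le(2/k_{\min})(e/s)^t$. Therefore

$$\mathcal D_{a_r}(A)\ge(eK)^{-t}N(A),\qquad w_r\int_Ah\,dP_r^{\otimes t}\le\frac2{k_{\min}}\Big(\frac es\Big)^tN(A).$$

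So $P_r$ is $\gamma_2$-present in $\mathcal D_{a_r}$, where

$$\gamma_2=\frac{\varepsilon k_{\min}}{2k}\Big(\frac\varepsilon{2e^2}\Big)^t,\qquad\gamma_2^{-1/t}\le30\,\kappa_{\rm in}/\varepsilon^2.$$

Apply Theorem 3 with $\zeta=\varepsilon$ to every $\mathcal D_a$, and let $\mathcal L_2$ be the union of the lists. The clusters that $\mathcal L_2$ fails to cover at radius $R_{\rm in}$ have expected total weight $O(\varepsilon)$.

**Step 3: the centers.** Write $R=R_{\rm in}$. Run Train on $\mathcal L_2$ with thinned runs for $n=\lceil k(1+\ln|\mathcal L_2|)/\varepsilon^2\rceil$ rounds. Call a recorded label *correct* if it lies within $4R$ of the mean of its target's cluster. Let $n_r$ count the correct labels of cluster $r$, and let $n_{\rm bad}$ count all incorrect labels. By Lemma 4, at most $7\varepsilon n$ rounds boost any of the $a_r$. Lemma 7 and Step 2 then give $\mathbb E\,n_{\rm bad}=O(\varepsilon n)$.

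Choose the centers greedily. A recorded label is *available* if it is more than $100R$ from every center chosen so far. Its *count* is the number of recorded labels within $8R$ of it. Repeatedly choose an available label of largest count, stopping after $k$ choices or when none is available.

Call a cluster *found* if some center lies within $12R$ of its mean, and *missed* otherwise. Call a center *spurious* if it lies within $12R$ of no mean. Found clusters correspond one-to-one to non-spurious centers. The $8R$-balls around the spurious centers are disjoint and contain only incorrect labels.

We assign to each missed cluster $r$ with $n_r>0$ its own spurious center of count at least $n_r$. Note that every correct label of $r$ has count at least $n_r$.

- Suppose some center lies within $100R$ of a correct label of $r$, and take the first such center. That label was still available, so the center has count at least $n_r$. The center lies within $104R$ of $\mu_r$, and hence more than $104R$ from every other mean. It is therefore spurious, and is assigned in this way to no other cluster.
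- Otherwise the correct labels of $r$ remain available throughout. Then $k$ centers are chosen, each of count at least $n_r$. In this case there are as many spurious centers as missed clusters, so an unassigned one can be given to $r$.

It follows that $\sum_{r\text{ missed}}n_r\le n_{\rm bad}$. So at most $2n_{\rm bad}$ targets belong to missed clusters. The empirical cluster frequencies of the targets differ from $(w_r)$ by at most $\sqrt{k/n}\le\varepsilon$ in expected $\ell_1$ distance. The missed clusters therefore have expected total weight $O(\varepsilon)$.

**Step 4: the assignment.** Match each found cluster with its center. Apply Lemma 7 with radius $12R$ and the uniform prior on the centers. No boost is possible, because $\Lambda\nu(a)\ge1/\delta>1$ for every center $a$. So, except with probability $O(\varepsilon)$, the target's cluster $r$ is found and the label lies within $48R$ of $\mu_r$. Centers are more than $100R$ apart, so this label is the center matched with $r$.

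All lists and numbers of rounds are bounded by $(dks/\varepsilon)^{O(t)}$, and so is the running time. This proves part (a).

**Part (b).** We replace Steps 1 and 2. Take one uniform point from each of $\lceil k/\varepsilon\rceil$ devices. Let $\mathcal L_2$ be the union of $1$-nets of the balls of radius $2\sqrt d$ around these points, so that $\ln|\mathcal L_2|=O(d\log2d+\log(k/\varepsilon))$.

Each sampled point lies within $2\sqrt d$ of $\mu_r$ with probability at least $3w_r/4$. The expected weight of the clusters not covered at radius $1\le R_{\rm in}$ is thus at most

$$\sum_rw_r\,e^{-3w_rk/(4\varepsilon)}\le\varepsilon.$$

Steps 3 and 4 apply unchanged and use $\tilde O(kd/\varepsilon^2)$ devices. ∎

### A.4 Proving Theorem 2 (Lower Bounds)

Once the model is known, the other devices are independent of the fresh device and cannot help. It suffices to bound the error of every rule that sees one device.

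Fix $\omega>1$. We use distributions $P_r$ whose densities $L_r$, relative to a common distribution $Q$, satisfy

$$\mathbb E_QL_r^2=\omega,\qquad\mathbb E_QL_rL_{r'}=1\quad(r\ne r').\tag{8}$$

To construct them, put $p=1/\omega$. Let $Q$ be the law of $k$ independent Bernoulli$(p)$ coordinates, each divided by $\sqrt{p(1-p)}$. Let $P_r$ be $Q$ conditioned on coordinate $r$ being nonzero. Then (8) holds, every covariance is at most $I$, and $\|\mu_r-\mu_{r'}\|^2=2(\omega-1)$.

**Part (a).** Put $m=k's$, $\kappa=\kappa_{\rm act}(s)$ and $\omega=\max(1.05,\kappa/1100)$. Then $\omega-1=\Omega(\kappa)$. Let $\ell$ be uniform among the label vectors in which $k'$ clusters occur $s$ times each. All pairs are active.

*Case 1: $\omega=\kappa/1100$.* Let $\ell'$ be an independent copy of $\ell$, and let $o(\ell,\ell')$ be the number of positions where they agree. Fix $\ell$ and a set of $j$ positions. These positions carry $u\ge j/s$ distinct labels, so $\ell'$ agrees with $\ell$ on all of them with probability at most

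$$\frac{(k')_u}{(k)_u}\cdot\frac{s^j}{(m)_j}\le\Big(\frac{k'}k\Big)^{j/s}\Big(\frac e{k'}\Big)^j=\Big(\frac e\kappa\Big)^j.$$

Since $m\ge2$,

$$\mathbb E\big[\omega^{o(\ell,\ell')}\mathbf 1\{o(\ell,\ell')\ge m/2\}\big]\le\sum_{j\ge m/2}\binom mj\Big(\frac{e\omega}\kappa\Big)^j\le\Big(\frac{4e}{1100}\Big)^{m/2}\le0.01.\tag{9}$$

Write $L_\ell(x)=\prod_iL_{\ell_i}(x_i)$ and $\bar L=\mathbb E_\ell L_\ell$. The data $x$ has density $\bar L$ relative to $Q^{\otimes m}$, so $\Pr[\bar L(x)<0.1]\le0.1$.

Let $\ell''$ be drawn from the posterior given $x$. Its density relative to the prior is $L_{\ell''}(x)/\bar L(x)$. By (8), $\mathbb E_{Q^{\otimes m}}L_\ell L_{\ell'}=\omega^{o(\ell,\ell')}$. Hence (9) gives

$$\Pr[o(\ell,\ell'')\ge m/2]\le0.1+10\cdot0.01=0.2.$$

The expected Hamming distance between $\ell$ and $\ell''$ is therefore at least $0.4m$. Any estimate computed from $x$ has the same expected distance to $\ell$ as to $\ell''$. By the triangle inequality, this distance is at least $0.2m$.

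*Case 2: $\omega=1.05$.* Generate $\ell$ by choosing the $k'$ clusters, giving each $s$ slots, and mapping slots to positions by a uniform bijection. Pair up the clusters, leaving one out if $k'$ is odd, and pair the corresponding slots of paired clusters. This covers at least $2/3$ of the points.

Reveal the clusters and, for each pair of slots, its unordered pair of positions. The orientations of the pairs remain independent and uniform. Each is a test of $P_r\otimes P_{r'}$ against $P_{r'}\otimes P_r$. By (8) and Cauchy–Schwarz, the total variation distance between these is at most $\frac12\sqrt{2\omega^2-2}<\frac14$. So every paired point is mislabeled with probability at least $3/8$, and the error is at least $1/4$.

**Part (b).** Put $q=k/k_{\min}\ge2$ and $\omega=(1+q/16)^{1/s}$. Split the clusters into $k_{\min}$ blocks of size $q$, and translate the blocks arbitrarily far apart. A device picks one uniform cluster from each block, independently, and draws $s$ points from each. The inactive pairs are exactly the pairs within a block.

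Reveal the block of every point. Within a block, undo the translation. The best probability of identifying the chosen cluster is then

$$\frac1q\,\mathbb E_{Q^{\otimes s}}\max_rL_r^{\otimes s}\le\frac1q\Big(1+\Big(\sum_r\operatorname{Var}L_r^{\otimes s}\Big)^{1/2}\Big)=\frac1q+\sqrt{\frac{\omega^s-1}q}\le\frac34.\tag{10}$$

So the error is at least $1/4$.

It remains to check the separation. Since $1+q/16\ge q^{1/16}$ and $s\le\log_2q$, we have $\omega\ge q^{1/(16s)}\ge2^{1/16}$. Also $\omega\ge q^{1/s}/16$. Hence $\omega-1=\Omega(q^{1/s})=\Omega(\kappa_{\rm in}(s))$.

**Part (c).** With IID labels, the other points of a device carry no information about the target's label. Apply (10) with $s=1$, $q=k$ and $\omega=1+k/16$. The squared separation is $2(\omega-1)=k/8$. ∎

### A.5 Proving Theorem 4 (Gaussian Mixtures)

A $1$-sub-Gaussian distribution has covariance at most $I$ and admits the tail function $\tau(\lambda)=e^{-\lambda^2/2}$. The proof of Theorem 1(b) uses only these two properties. With $t=s$, equation (6) gives

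$$R_{\rm in}^2=O\big(\ln(\kappa_{\rm in}(s)/\varepsilon)\big),\qquad R_{\rm act}^2=O\big(\ln(\kappa_{\rm act}(s)/\varepsilon)\big),$$

which proves the upper bound.

For the lower bounds, take $Q=N(0,I)$ and $P_r=N(\sqrt{\ln\omega}\,e_r,I)$. These satisfy (8), with squared separation $2\ln\omega$. The error bounds in Appendix A.4 use only (8). The values of $\omega$ chosen there satisfy $\ln\omega=\Omega(\ln\kappa_{\rm act}(s))$ in part (a), and $\ln\omega\ge\frac1{16}\ln\kappa_{\rm in}(s)$ in part (b). ∎
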